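# Learning Causal Graphs with Separating Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the theorem of Kocaoglu, Dimakis and Vishwanath that a non-adaptive set of interventions, under any constraint, learns every causal graph with a given skeleton if and only if it is a graph separating system. We give a short proof both when (a) the experimenter starts from the skeleton alone, and when (b) the experimenter also knows the Markov equivalence class. The difficulty lies in (b), which we settle by taking the pointwise maximum of two topological numberings. The argument uses no chordality, orientation rules, sequence of edge reversals or induction.

## 1 Introduction

An intervention on a set of variables reveals the direction of each edge that has exactly one endpoint in the set. A design that cuts every edge therefore learns the causal graph. The converse is less obvious, because known directions can force unknown ones. Kocaoglu, Dimakis and Vishwanath [7, Theorem 1] show that, in the worst case, such inferences never save a cut. This is the main theorem of [7], on which its optimality results for constrained designs rest.

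The theorem is stated for an arbitrary skeleton, and it is applied to the part of the graph that observational data leave undirected. A proof at full strength should therefore answer two questions:

**Problem 1:** Which sets of interventions learn every causal graph with a given skeleton?

**Problem 2:** Which sets of interventions learn every causal graph in a given Markov equivalence class?

In both problems, an uncut edge must be turned into two candidate graphs that differ in that edge alone. In Problem 2 the two graphs must also lie in the prescribed class. Earlier proofs find them through the structure of chordal graphs, or along a sequence of edge reversals. In this paper we write them down with one formula.

The complete proof is in Sections 3.1 and 3.2. The later subsections contain comparisons and consequences, and the proof does not depend on them.

## 2 Notation and Terminology

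### 2.1 Observations and Interventions

A causal graph is a directed acyclic graph (DAG) $D$ on a finite set $V$. Forgetting its directions gives its *skeleton* $G$. Any ordering of $V$ *induces* a DAG with skeleton $G$, in which each edge points to its later endpoint. Every DAG is induced by some ordering, called a topological ordering.

An *immorality* is a configuration $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent. Two DAGs are *Markov equivalent* if they have the same skeleton and the same immoralities. These are the features that observational independence tests reveal [11]. An edge is *reversible* in an equivalence class if both of its directions occur in the class. The reversible edges are thus the ones that observation leaves undirected.

An intervention $I\subseteq V$ *separates* an edge if it contains exactly one endpoint. As in [7], it reveals the directions of the edges it separates. A set of interventions $\mathcal I$ *learns* $D$ if no other DAG equivalent to $D$ agrees with $D$ on all the edges separated by members of $\mathcal I$. This definition allows the learner every sound inference, including the Meek rules.

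### 2.2 Separating Systems and Constraints

Let $\mathcal C$ be any constraint on subsets of $V$. A *$(G,\mathcal C)$ separating system* is a family of subsets, each satisfying $\mathcal C$, such that every edge of $G$ is separated by some member.

## 3 Contributions

### 3.1 Graph Separating Systems and Learning

The first theorem is the statement of [7]. The second is its form for Problem 2, which is also known [4].

**Theorem 1.** *Let $G$ be any undirected graph, and let $\mathcal I$ be a set of interventions satisfying $\mathcal C$. Then $\mathcal I$ learns every causal graph with skeleton $G$ if and only if it is a $(G,\mathcal C)$ separating system.*

**Theorem 2.** *Let $\mathcal M$ be any Markov equivalence class, let $U$ be the graph of its reversible edges, and let $\mathcal I$ be a set of interventions satisfying $\mathcal C$. Then $\mathcal I$ learns every member of $\mathcal M$ if and only if it is a $(U,\mathcal C)$ separating system.*

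Since $\mathcal C$ holds by hypothesis, only separation is at issue.

### 3.2 The Maximum of Two Numberings

*Proof of Theorem 2.* Two distinct members of $\mathcal M$ disagree on some edge of $U$, so separating all these edges is sufficient.

Conversely, suppose that an edge $uv$ of $U$ is not separated. Choose $D_1,D_2\in\mathcal M$ with $u\to v$ in $D_1$ and $v\to u$ in $D_2$. Let $f_i:V\to\mathbb Z$ number the vertices along a topological ordering of $D_i$, shifted so that $f_1(v)=0$ and $f_2(u)=0$. Set

$$h=\max(f_1,f_2).$$

Since $f_1(u)<0$ and $f_2(v)<0$, we have $h(u)=h(v)=0$.

Sort the vertices by increasing $h$, breaking ties arbitrarily, and let $H$ be the induced DAG on the common skeleton. Then $H\in\mathcal M$:

- Let $a\to c\leftarrow b$ be an immorality of the class. For both $i$, we have $f_i(a),f_i(b)<f_i(c)\le h(c)$. Hence $h(a),h(b)<h(c)$, and $H$ has this immorality.
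- Let $a\to c\leftarrow b$ be an immorality of $H$. Choose $i$ with $h(c)=f_i(c)$. Then $f_i(a)\le h(a)\le h(c)=f_i(c)$, and likewise for $b$. Hence $D_i$ has this immorality.

As $u$ and $v$ are tied, we may list them consecutively and then swap them. This gives two members of $\mathcal M$ that differ only on the unseparated edge $uv$. Neither is learned. ∎

When the class is not prescribed, the two orderings are even easier to find.

*Proof of Theorem 1.* If every edge is separated, every direction is revealed. If $uv$ is not separated, take the DAGs induced by $(u,v,\rho)$ and $(v,u,\rho)$, where $\rho$ is any ordering of the other vertices. They differ only on $uv$. In both, $u$ and $v$ have at most one parent each, and every other vertex has the same parents. So the two DAGs have the same immoralities, and neither is learned. ∎

### 3.3 Comparison with Earlier Proofs

The authors of [7] give a proof in [8]. They first pass to an undirected component of the essential graph, relying on the theory that such components are chordal and can be oriented independently [6]. They then use a fact drawn from [10]: any clique of a chordal graph can be placed first in an orientation without immoralities, and the Meek rules then orient nothing inside it. Our proof of Theorem 1 borrows their idea of placing $u,v$ first, and only observes that the remaining order can be arbitrary. Our proof of Theorem 2 needs neither the reduction nor the fact about cliques. It works edge by edge, so it also applies to a single component of $U$.

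The simplest earlier proof of Theorem 2 that we know is due to Choo, Shiragur and Bhattacharyya [4, Section 3.1]. Call an edge *covered* if its endpoints have the same parents apart from each other. They show that covered edges must be separated, and then invoke Chickering's theorem [3] that equivalent DAGs are joined by a sequence of covered edge reversals. The proof of that theorem has three parts:

1. Reversing a covered edge preserves acyclicity and equivalence.
2. Two distinct equivalent DAGs disagree on a covered edge. This takes two nested extremal choices and a case analysis.
3. An induction on the number of disagreements produces the sequence.

The function $h$ and the two checks above replace all of this. Acyclicity is automatic, and the prescribed edge is reached in one step.

The existence of our pair of DAGs already follows from [3]. Our contribution is the construction, which we have not seen elsewhere. Its nearest relative is the classical fact that simplicial elimination in a chordal graph defines an antimatroid, so that unions of eliminable sets are eliminable (see [2]). Indeed, $\{h>t\}=\{f_1>t\}\cup\{f_2>t\}$.

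### 3.4 Learning from Full Distributions

Necessity continues to hold if the learner sees the entire distribution in each experiment. The argument is the standard one for covered edges [3].

Let $H$ and $H'$ be the pair from either proof, with $u\to v$ in $H$. Let $w\ne u$ be a parent of $v$. Then $w$ is adjacent to $u$, since otherwise $w\to v\leftarrow u$ would be an immorality of $H$ alone. The direction $u\to w$ would give the cycle $u\to w\to v\to u$ in $H'$, so $w\to u$. By symmetry, $u$ and $v$ have the same set $P$ of other parents. The identity

$$p(x_u\mid x_P)\,p(x_v\mid x_u,x_P)=p(x_v\mid x_P)\,p(x_u\mid x_v,x_P)$$

turns any model on $H$ into a model on $H'$, leaving the other factors unchanged. An intervention that does not separate $uv$ either keeps both displayed factors or replaces both. The two models therefore give the same distribution under observation and under every intervention in $\mathcal I$.

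### 3.5 Chordal Skeletons

The setting of [8, 10] is a chordal skeleton $G$ with no immoralities and no edge yet directed. This is the case $U=G$ of Theorem 2. It is classical that every chordal graph arises in this way, usually shown by lexicographic breadth-first search [9]. We include a direct check for completeness.

Call an ordering *perfect* if the earlier neighbors of each vertex form a clique, that is, if it induces no immorality. A graph is chordal if and only if it has such an ordering [5]. In the causal setting, the true DAG supplies one.

**Lemma 1.** *If $G$ has a perfect ordering, then every clique $K$, listed in any order, begins a perfect ordering.*

*Proof.* Permuting an initial clique preserves perfectness, so the order within $K$ is irrelevant. We induct on $|V|$, the empty graph being trivial. Let $s$ be last in a perfect ordering. Its neighborhood $N$ is a clique, and $G-s$ has a perfect ordering.

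If $s\notin K$, append $s$ to a perfect ordering of $G-s$ that begins with $K$. If $s\in K$, take a perfect ordering of $G-s$ that begins with $N$, and insert $s$ just after $N$. The result is perfect, since $s$ has no later neighbors. It begins with the clique $N\cup\{s\}\supseteq K$, which we permute to put $K$ first. ∎

Taking $K$ to be an edge shows that $U=G$ for the class without immoralities.

### 3.6 Non-Intervenable Nodes

The characterization in [7, Lemma 1 and Theorem 2] now follows, for every skeleton, from Cai's correspondence between separating systems and colorings [1].

**Corollary 1.** *Let $G$ have chromatic number $\chi$, and require all interventions to avoid $S\subseteq V$. Some design learns every causal graph with skeleton $G$ if and only if $S$ is independent. In that case, the minimum number of interventions is $\lceil\log_2\chi\rceil$ if $S$ is monochromatic in some proper $\chi$-coloring, and $\lceil\log_2(\chi+1)\rceil$ otherwise.*

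*Proof.* Encode $m$ interventions by giving each vertex its membership vector in $\{0,1\}^m$. By Theorem 1, the design learns every graph exactly when these vectors form a proper coloring. It avoids $S$ exactly when all of $S$ receives the zero vector, which forces $S$ to be independent. Since colors can be renamed, $m$ interventions suffice exactly when some proper coloring with at most $2^m$ colors is constant on $S$. For independent $S$, the fewest colors in such a coloring is $\chi$ or $\chi+1$, because $S$ can always be given a new color. ∎
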